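# THE EVALUATION COST OF NONEXPANSIVE FORMULATIONS OF MONOTONE VARIATIONAL INEQUALITIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasnosel'skiĭ–Mann theory applies to a variational inequality once its solutions are the fixed points of a nonexpansive mapping $T$. For an inverse strongly monotone operator with known constant, one operator evaluation gives such a mapping. We determine the cost when the operator is only monotone and Lipschitz continuous. We consider all deterministic adaptive methods with Borel rules whose cost is bounded above, and whose displacement $\|x-T(x)\|$ is bounded below, in terms of the residual $r$ at $x$, uniformly in the dimension. On the unit ball, a single value $T(x)$ requires order $r^{-2}$ evaluations in the worst case. A relaxed extragradient construction attains this order on every compact convex set. On the whole space no such method exists. The lower bounds persist under linear isometric lifting.

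**Keywords.** Extragradient method; Nonexpansive mapping; Monotone operator; Oracle complexity; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 65K15, 68Q17.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $F$ be monotone and Lipschitz continuous, with constant normalized to $1$. The Variational Inequality Problem (VIP) asks for

$$x^*\in C\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solution set $\mathrm{Sol}(F,C)$ is the fixed point set of Korpelevich's extragradient operator [10],

$$x\mapsto P_C\big(x-\tau F(P_C(x-\tau F(x)))\big),\qquad 0<\tau<1,\tag{1.2}$$

where $P_C$ is the metric projection.

Censor, Gibali and Reich [4] replaced $C$ in (1.2) by approximating sets. Gibali [7] analyzed relaxed versions of their method by means of the perturbed Krasnosel'skiĭ–Mann theorem of Yang and Zhao [17], which needs a *nonexpansive* operator. To obtain one, he assumed that both $F$ and $F(P_C(I-\tau F))$ are inverse strongly monotone (ISM). He also considered Noor's operator $[P_C(I-\tau F)]^2$ [12], and showed with a rotation due to Byrne that it fails for monotone $F$. This raises a question: can some other formula, using a few values of a monotone Lipschitz operator, give a nonexpansive mapping whose fixed points solve (1.1)?

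The negative results known to us concern particular schemes. Gorbunov, Loizou and Gidel [8] proved that (1.2) can be expansive even when $F$ is ISM, and gave a similar result for two representations of the optimistic gradient method. Sanz-Serna and Zygalakis [15] found Runge–Kutta schemes that are not contractive on convex gradient systems for any step size. The theory of fixed point encodings [13, 1] treats linear schemes built from resolvents and ISM operators.

In this paper we answer the question for arbitrary deterministic methods with Borel rules, including nonlinear formulas and line searches. Accuracy is measured by the residual

$$r_F(x):=\big\|x-P_C\big(x-\tfrac12F(x)\big)\big\|.\tag{1.3}$$

We call a method *dimension-free* if, at points of residual at least $\rho$, its cost has an upper bound and its displacement has a positive lower bound, both depending only on $\rho$. We prove the following.

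1. On the unit ball, every dimension-free nonexpansive formulation needs at least $(168\rho)^{-2}$ evaluations of $F$ at some point of residual at least $\rho$, for each $\rho\le1/168$.
2. On every compact convex set of diameter at most $D$, $O((D/\rho)^2)$ evaluations suffice.
3. For $C=\mathbb R^n$ there is no dimension-free nonexpansive formulation.

The lower bounds are the main results. They show that *one step* of a nonexpansive formulation can cost more than solving the problem, since anchored methods reach residual $\rho$ on the ball with $O(\rho^{-1})$ evaluations [3]. They also separate nonexpansiveness from approximation: the resolvent, which is nonexpansive, can be approximated with logarithmically many evaluations.

Section 2 contains the definitions and a gluing lemma. The upper bound is proved in Section 3 and the lower bounds in Section 4.

## 2. Preliminaries

We write $B(p,t)$ for a closed ball. Let $\mathcal M_n$ be the class of monotone $1$-Lipschitz mappings $\mathbb R^n\to\mathbb R^n$, and let $\mathcal M_n^0$ consist of those that vanish at $0$. A mapping $F$ is $\nu$-strongly monotone if $F-\nu I$ is monotone. For continuous monotone $F$, the set $\mathrm{Sol}(F,C)$ is closed and convex, and it is the zero set of $r_F$; see [6].

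A mapping $T$ is nonexpansive exactly when $G=I-T$ satisfies

$$2\langle G(x)-G(y),x-y\rangle\ge\|G(x)-G(y)\|^2.\tag{2.1}$$

**Definition 2.1.** A *method* on $C$ receives $x\in C$, evaluates $F$ at finitely many points of $\mathbb R^n$, and returns $T_F(x)\in\mathbb R^n$. Each evaluation point, the decision to stop, and the output are Borel functions of $x$ and of the values already obtained. These functions may depend on $C$ in any way.

The method is a *nonexpansive formulation* if $T_F$ is nonexpansive on $C$ and $\mathrm{Fix}(T_F)=\mathrm{Sol}(F,C)$ for every $F\in\mathcal M_n$ for which (1.1) is solvable.

**Definition 2.2.** A sequence of methods, one for each dimension, is *dimension-free with cost* $\sigma$ if for each $\rho>0$ there is $\varphi(\rho)>0$ with the following property. Whenever $r_F(x)\ge\rho$, in any dimension, the method uses at most $\sigma(\rho)<\infty$ evaluations and $\|x-T_F(x)\|\ge\varphi(\rho)$.

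The second requirement says that approximate fixed points are approximate solutions, uniformly in $n$. The function $\varphi$ may be arbitrarily small.

Finite data that are pairwise monotone and $1$-Lipschitz need not extend to a member of $\mathcal M_n$ [14]. We construct the extensions we need with the next lemma. For $0<\nu\le1/3$, put $M(\nu):=2\exp(8/(3\nu))$.

**Lemma 2.1.** *Let $F_0$ and $F_1$ be $\frac13$-Lipschitz mappings of a Euclidean space into itself. Assume that $F_0$ is $\nu$-strongly monotone, $F_1$ is monotone, and $\|F_0(p)-F_1(p)\|\le\delta/3$, where $\delta>0$. Let $\chi$ be the continuous function of $t=\|y-p\|$ that equals $1$ for $t\le2\delta$, equals $0$ for $t\ge M(\nu)\delta$, and is affine in $\log t$ in between. Then*

$$F:=\chi\cdot\big(F_1+\tfrac13(I-P_{B(p,\delta)})\big)+(1-\chi)F_0\tag{2.2}$$

*is monotone and $1$-Lipschitz. It equals $F_1$ for $t\le\delta$ and $F_0$ for $t\ge M(\nu)\delta$.*

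*Proof.* A locally Lipschitz mapping is monotone and $1$-Lipschitz if its derivative has these properties almost everywhere. The mapping $F_2:=F_1+\frac13(I-P_{B(p,\delta)})$ is monotone and $\frac23$-Lipschitz. So only the annulus $2\delta<t<M(\nu)\delta$ needs attention.

There the symmetric part of $DF_2$ is at least $\frac16I$. Also $\|F_2-F_0\|\le4t/3$ and $\|\nabla\chi\|=3\nu/(8t)$. Hence $DF$ differs from $\chi DF_2+(1-\chi)DF_0$ by at most $\nu/2$ in norm. Its symmetric part is therefore at least $(\min\{\frac16,\nu\}-\frac\nu2)I\succeq0$, and its norm is at most $\frac23+\frac\nu2\le1$. □

We call this operation *inserting $F_1$ into $F_0$ on $B(p,\delta)$*. The derivative criterion is local. Hence the operation can be applied to any monotone $1$-Lipschitz mapping that agrees with $F_0$ on $B(p,M(\nu)\delta)$.

## 3. A nonexpansive relaxed extragradient operator

In this section $C$ is compact and convex with diameter at most $D$, where $D>0$, and $c\in C$ is fixed. The operator $F$ need only be defined, monotone and $1$-Lipschitz on $C$.

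We repeat the extragradient correction with decreasing relaxation parameters. We then move slightly towards $c$, as in Halpern's iteration [9], with a weight that vanishes at solutions.

**Algorithm 3.1. Evaluation of $T_F(x)$**

**Step 0:** Given $x\in C$, compute $r=r_F(x)$. If $r=0$, return $x$. Otherwise set $y^0=x$ and $m=4000(D/r)^2$.

**Step 1:** For $0\le k<\lceil2m\rceil$, set $t_k=2/(k+2)$ and

$$y^{k+1}=P_C\big((1-t_k)y^k+t_k(x-\tfrac12F(y^k))\big).\tag{3.1}$$

**Step 2:** Compute

$$\bar y=\frac1m\int_m^{2m}y^{\lceil t\rceil}\,dt,\qquad w=\frac{x+\bar y}2,\qquad\beta=\frac{\|x-w\|^2}{4D^2},\tag{3.2}$$

and return $T_F(x)=(1-\beta)w+\beta c$.

The integral in (3.2) is a finite convex combination.

### 3.1. Nonexpansiveness of the operator

Let $J(x)$ be the fixed point of the contraction $y\mapsto P_C(x-\frac12F(y))$ of $C$. We regard (3.1) as defining $y^k(x)$ for all $k\ge0$ and all $x\in C$.

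**Proposition 3.1.** *For $x,x'\in C$ and $k\ge0$,*

$$\|y^k(x)-J(x)\|\le\frac{\|x-J(x)\|}{k+1},\qquad\|y^k(x)-y^k(x')\|^2\le\Big(1+\frac{12}{k+2}\Big)\|x-x'\|^2.\tag{3.3}$$

*Proof.* The vector $x-\frac12F(J(x))-J(x)$ is normal to $C$ at $J(x)$. Hence step (3.1) fixes $J(x)$. As a function of $y^k$, this step has Lipschitz constant at most $1-t_k/2=(k+1)/(k+2)$. This gives the first estimate.

Put $d=x-x'$, $d_k=y^k(x)-y^k(x')$ and $\phi_k=\frac12\big(F(y^k(x))-F(y^k(x'))\big)$. Then

$$\|d_{k+1}\|\le\|(1-t_k)d_k+t_kd-t_k\phi_k\|.$$

By induction $\|d_k\|\le2\|d\|$, so $\|\phi_k\|\le\|d\|$. Expanding the square and using $\langle\phi_k,d_k\rangle\ge0$, we obtain

$$\|d_{k+1}\|^2\le(1-t_k)\|d_k\|^2+(t_k+3t_k^2)\|d\|^2.$$

The second estimate follows by induction, because $(k+1)/(k+2)^2\le1/(k+3)$. □

**Theorem 3.1.** *Under the assumptions of this section, $T_F:C\to C$ is nonexpansive and*

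$$\tfrac14r_F(x)\le\|x-T_F(x)\|\le2r_F(x),\quad\forall x\in C.\tag{3.4}$$

*In particular, $\mathrm{Fix}(T_F)=\mathrm{Sol}(F,C)$. Algorithm 3.1 uses one evaluation and one projection at a solution, and at most $\lceil8000(D/r_F(x))^2\rceil$ of each at any other point.*

*Proof.* The count is immediate, since Step 0 computes $y^1$. By translation and scaling, assume that $c=0$ and $D=1$.

Fix $x$ with $r=r_F(x)>0$, and put $a=\|x-J(x)\|$ and $g=\|x-w\|$. The case $k=1$ of (3.3) gives $a/2\le r\le3a/2$. Also $\|\bar y-J(x)\|\le a/m$ and $m\ge4000$. Therefore

$$0.3\,r\le g\le1.1\,r,\qquad g\le\tfrac12.$$

Since $T_F(x)=(1-g^2/4)w$ and $\|w\|\le1$, we obtain (3.4).

Write $\operatorname{lip}h(x)=\limsup_{x'\to x}\|h(x')-h(x)\|/\|x'-x\|$. For fixed $m$, the average in (3.2) is $(1+6/m)$-Lipschitz in $x$ by (3.3). For fixed $x$ it is locally Lipschitz in $m$, and its derivative is, almost everywhere,

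$$\frac1m\Big(2\big(y^{\lceil2m\rceil}-J(x)\big)-\big(y^{\lceil m\rceil}-J(x)\big)-\big(\bar y-J(x)\big)\Big).$$

This has norm at most $3a/m^2$. The function $r_F$ is $\frac52$-Lipschitz, so $\operatorname{lip}m(x)\le5m/r$. As $a\le2r$, we conclude that

$$\operatorname{lip}\bar y(x)\le1+\frac{36}m=1+0.009\,r^2\le1+\frac{g^2}{10}.$$

Let $\Delta$ denote the difference of values at $x'$ and $x$. As $x'\to x$,

$$\|\Delta T_F\|\le\Big(1-\frac{g^2}4\Big)\|\Delta w\|+\Big(\frac g2+o(1)\Big)\|\Delta(x-w)\|.$$

The parallelogram law gives $\|\Delta w\|^2+\|\Delta(x-w)\|^2=\frac12(\|\Delta x\|^2+\|\Delta\bar y\|^2)$. Moreover, $(1-g^2/4)^2+g^2/4\le1-g^2/5$. By the Cauchy–Schwarz inequality,

$$\operatorname{lip}T_F(x)\le\Big(1-\frac{g^2}{10}\Big)\Big(1+\frac{g^2}{10}\Big)\le1.$$

By (3.4), $T_F$ is also continuous at solutions, where it is the identity. The closed convex set $\mathrm{Sol}(F,C)$ divides any segment in $C$ into at most three intervals. On the closure of each, $T_F$ is $1$-Lipschitz. Hence $T_F$ is nonexpansive. □

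## 4. Lower bounds for nonexpansive formulations

The obstruction comes from Byrne's rotation [7, Example 4.1] with one null direction added.

**Example 4.1.** Let $F(x_1,x_2,x_3)=\theta(x_2,-x_1,0)$ on the unit ball of $\mathbb R^3$. Take $x=u+v$, where $u=(\frac14,0,0)$ and $v=(0,0,\frac12)$. Suppose that $T$ is nonexpansive and fixes the solutions, and that $x-T(x)=p(F)x$ for a real polynomial $p$. Since $2v$ is a solution, (2.1) gives

$$\tfrac1{16}\operatorname{Re}p(i\theta)-\tfrac14p(0)\ge\tfrac12\|x-T(x)\|^2.$$

So $T$ can move $x$ only if $\operatorname{Re}p(i\theta)>4p(0)$.

In effect, we show that nonexpansiveness for nonlinear operators prevents such a gain unless order $\theta^{-2}$ evaluations are used. Only the following property of a nonexpansive formulation is needed.

**Condition 4.1.** The set $C$ contains $B(0,1)$. For every $F\in\mathcal M_n^0$, the mapping $T_F$ is nonexpansive on $C$ and fixes every zero of $F$ in $C$.

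**Theorem 4.1.** *For every integer $s\ge1$ and every $\eta>0$ there is $n_0$ such that the following holds for $n\ge n_0$ and every method satisfying Condition 4.1.*

*(i) There are $F\in\mathcal M_n^0$ and $x\in B(0,1)$ with $r_F(x)\ge1/(168\sqrt s)$ such that the method uses more than $s$ evaluations at $x$, or $\|x-T_F(x)\|<\eta$.*

*(ii) If $C=\mathbb R^n$, the same holds with $r_F(x)\ge1/96$.*

We first prove an inequality for linear schemes. We then extract a linear scheme from an arbitrary method and show that the inequality applies to it.

### 4.1. An inequality for linear schemes

The next proof uses duality for Gram matrices, as in performance estimation [5, 14]. Its use of diagonal terms recalls why explicit Runge–Kutta methods are not algebraically stable in the sense of [2].

**Lemma 4.1.** *Let $e_0=x,e_1,\dots,e_s$ be a basis of a Euclidean space $K$, and let $g=\sum_jg_je_j$. Let $\mathcal I\subseteq\{1,\dots,s\}$, and let $0\ne q_i\in\operatorname{span}\{e_0,\dots,e_{i-1}\}$ for $i\in\mathcal I$. Assume that*

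$$2\langle\Lambda g,\Lambda x\rangle\ge\|\Lambda g\|^2\tag{4.1}$$

*for every symmetric positive definite $\Lambda:K\to K$ such that*

$$\langle\Lambda e_i,\Lambda q_i\rangle>0,\qquad3\|\Lambda e_i\|<\|\Lambda q_i\|,\qquad\forall i\in\mathcal I.\tag{4.2}$$

*Then $0\le g_0\le2$, and every linear mapping $\Lambda$ from $K$ to a Euclidean space has the following properties.*

*(a) If $6\sqrt s\|\Lambda e_i\|\le\|\Lambda q_i\|$ and $\langle\Lambda e_i,\Lambda q_i\rangle\le\beta\|\Lambda q_i\|^2$ for all $i\in\mathcal I$, where $\beta\ge0$, then*

$$\langle\Lambda g,\Lambda x\rangle\le(4g_0+60\sqrt s\,\beta)\|\Lambda x\|^2.$$

*(b) If $3\|\Lambda e_i\|\le\|\Lambda q_i\|$ for all $i\in\mathcal I$, then $\|\Lambda g\|\le2^s\sqrt{2g_0}\,\|\Lambda x\|$.*

*Proof.* After the norm inequality is squared, (4.1) and (4.2) are linear in $\Lambda^*\Lambda$.

The system (4.2) is feasible. Indeed, take an orthonormal basis $o_0,\dots,o_s$. Define successively $\Lambda e_i=\frac16(\Lambda q_i+\|\Lambda q_i\|o_i)$ for $i\in\mathcal I$, and $\Lambda e_i=o_i$ otherwise. Then replace $\Lambda$ by $(\Lambda^*\Lambda)^{1/2}$.

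Separation of convex sets and strict feasibility give multipliers $b_i,m_i\ge0$, $i\in\mathcal I$, such that

$$\begin{aligned}N(\Lambda)&:=\langle\Lambda g,\Lambda x\rangle-\sum_{i\in\mathcal I}b_i\langle\Lambda e_i,\Lambda q_i\rangle+\sum_{i\in\mathcal I}m_i\|\Lambda e_i\|^2\\&\ \ge\tfrac12\|\Lambda g\|^2+\tfrac19\sum_{i\in\mathcal I}m_i\|\Lambda q_i\|^2\end{aligned}\tag{4.3}$$

whenever $\Lambda^*\Lambda$ is positive definite. By continuity this holds for all linear $\Lambda$. Thus $N$ is a nonnegative quadratic form, and $\sqrt N$ is a seminorm. Put $m_i=0$ for $i\notin\mathcal I$.

Let $\Lambda_j$ agree with $\Lambda$ on $e_j$ and vanish on the other basis vectors, and let $\Lambda_{<j}=\sum_{k<j}\Lambda_k$. Since $\Lambda_jq_j=0$ for $j\in\mathcal I$,

$$N(\Lambda_0)=g_0\|\Lambda x\|^2,\qquad N(\Lambda_j)=m_j\|\Lambda e_j\|^2\quad(j\ge1).$$

Comparison with (4.3) gives $0\le g_0\le2$ and $g_j^2\le2m_j$ for $j\ge1$.

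(a) By (4.3) and the Cauchy–Schwarz inequality,

$$\sum_{j\in\mathcal I}\sqrt{m_j}\,\|\Lambda q_j\|\le3\sqrt{sN(\Lambda)}.\tag{4.4}$$

Hence $\sum_{j\ge1}\sqrt{N(\Lambda_j)}\le\frac12\sqrt{N(\Lambda)}$. The triangle inequality now shows that $N(\Lambda)$, and then every $N(\Lambda_{<j})$, is at most $4g_0\|\Lambda x\|^2$.

Fix $j\in\mathcal I$. Let $\Xi$ send $e_j$ to $\Lambda q_j$ and the other basis vectors to zero. Then $N(\Xi)=m_j\|\Lambda q_j\|^2$ and

$$N(\Lambda_{<j}+\Xi)-N(\Lambda_{<j})-N(\Xi)=g_j\langle\Lambda q_j,\Lambda x\rangle-b_j\|\Lambda q_j\|^2.$$

The absolute value of the left side is at most $2\sqrt{N(\Lambda_{<j})N(\Xi)}$. Using the bounds on $g_0$ and $g_j$, we obtain

$$b_j\|\Lambda q_j\|^2\le5\sqrt{2m_j}\,\|\Lambda q_j\|\,\|\Lambda x\|.$$

Summing and applying (4.4) gives $\sum_jb_j\|\Lambda q_j\|^2\le60\sqrt s\,\|\Lambda x\|^2$. The claim follows from

$$\langle\Lambda g,\Lambda x\rangle\le N(\Lambda)+\beta\sum_jb_j\|\Lambda q_j\|^2.$$

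(b) Since $\Lambda q_j=\Lambda_{<j}q_j$, inequality (4.3) gives $N(\Lambda_j)\le N(\Lambda_{<j})$ for $j\ge1$. Adding $\Lambda_j$ therefore at most doubles $\sqrt N$. Hence $\frac12\|\Lambda g\|^2\le N(\Lambda)\le4^sg_0\|\Lambda x\|^2$. □

### 4.2. A resisting oracle

Suppose that part (i) or part (ii) of Theorem 4.1 fails, for some $s$ and $\eta$, in infinitely many dimensions. Fix an offending method in each of these dimensions. Set

$$(\theta,\lambda)=\Big(\frac1{7\sqrt s},1\Big)\ \text{ in case (i)},\qquad(\theta,\lambda)=\Big(\frac14,1+\frac{4^s}{\eta^2}\Big)\ \text{ in case (ii)},$$

and let $\mu=\min\{1/126,\eta^2/24\}/\sqrt s$. In both cases $B(0,\lambda)\subseteq C$ and $\theta+3\mu\le1/3$.

**Bounding the evaluation points.** For $H\in\mathcal M_n^0$, obtain $\hat H\in\mathcal M_n^0$ by inserting $H/3$ into $I/3$ on $B(0,\lambda)$. By (2.2), computing $\hat H(y)$ requires only $H(y)$, and requires no evaluation when $\|y\|>R:=M(1/3)\lambda$. Thus $T'_H:=T_{\hat H}$ is computed by a method that evaluates $H$ only in $B(0,R)$. It has two properties.

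**(P1)** $T'_H$ is nonexpansive on $B(0,\lambda)$ and fixes the zeros of $H$ there.

**(P2)** If $\|X\|\le3/4$ and $\|H(X)\|\ge\theta/4$, then at most $s$ evaluations are used at $X$, and $\|X-T'_H(X)\|\ge\eta$.

For (P2), note that $r_{\hat H}(X)=\|H(X)\|/6\ge\theta/24$. If the method stops early, we pad it to $s$ evaluations by evaluating at the origin.

**The model space.** Take an orthogonal basis $v,u,u',w_1,\dots,w_s$ of $\mathbb R^{s+3}$ with $\|v\|=\frac12$, $\|u\|=\|u'\|=\frac14$ and $\|w_i\|=1$. Put

$$x=u+v,\qquad U_i=\operatorname{span}\{u,u',w_1,\dots,w_i\},\qquad U=U_s.$$

Define the skew mapping $\Omega$ on $U$ by $\Omega u=u'$, $\Omega u'=-u$ and $\Omega w_i=0$.

We will construct vectors

$$h_0=x,\qquad h_i\in\frac\mu sw_i+U_{i-1},\quad\|h_i\|\le1\quad(1\le i\le s).\tag{4.5}$$

Write $K_i=\operatorname{span}\{h_0,\dots,h_i\}$ and $K=K_s$. Let $\hat h_0,\dots,\hat h_s$ be the associated Gram–Schmidt basis.

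For every tuple (4.5), the vectors $P_Uh_0,\dots,P_Uh_s$ are independent. Such tuples form a compact set. Hence there is $\kappa=\kappa(s,\mu)\ge1$ with

$$\|y\|\le\kappa\|P_Uy\|,\quad\forall y\in K.\tag{4.6}$$

Set $\nu=\mu/\kappa^2$, $M=M(\nu)$ and $\omega=3\kappa M$.

We will also construct finite sets $\{0\}=Y_0\subseteq\dots\subseteq Y_s\subset U$. They define

$$f(y)=\theta\Omega y+2\mu y+\frac\mu s\sum_{k=1}^s\operatorname{dist}(y,Y_{k-1})\,w_k,\qquad y\in U.\tag{4.7}$$

The last term is $\mu$-Lipschitz. Hence $f$ is $\mu$-strongly monotone and $(\theta+3\mu)$-Lipschitz, and

$$f(0)=0,\qquad\langle f(y),y\rangle\le3\mu\|y\|^2,\qquad\|f(u)\|\ge\theta/4.\tag{4.8}$$

At points of $Y_i$ the terms with $k>i$ vanish. So the values of $f$ on $Y_i$ are known as soon as $Y_i$ is.

**A run.** We reveal an embedding of the model one direction at a time, following Nemirovsky and Yudin [11]. Small inner products are hidden by a zone where the operator vanishes, a device familiar from randomized lower bounds [16].

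Let $\gamma_0,\dots,\gamma_s$ be independent centered Gaussian vectors in $\mathbb R^n$ with covariance $I/n$. Put $z_0=\gamma_0/\|\gamma_0\|$ and $\delta_0=\omega^{-2^s}/4$. Give the method the input $X=\|x\|z_0$. When it asks for its $i$-th value, at a point $Q_i$, proceed as follows.

1. Let $z_i$ be the normalized component of $\gamma_i$ orthogonal to $z_0,\dots,z_{i-1},Q_1,\dots,Q_i$. Put $q_i=\sum_{k<i}\langle Q_i,z_k\rangle\hat h_k$, $y_i=P_Uq_i$ and $d_i=\operatorname{dist}(y_i,Y_{i-1})$.
2. If $\|q_i\|\le\omega^{2^{s-i}}\delta_{i-1}$, call $i$ *dead*, and set $\delta_i=\omega^{2^{s-i}}\delta_{i-1}$, $Y_i=Y_{i-1}$, $a_i=0$. Otherwise call $i$ *live*, and set $\delta_i=\delta_{i-1}$, $Y_i=Y_{i-1}\cup\{y_i\}$, $a_i=f(y_i)$.
3. If $i$ is live and $d_i>0$, set $h_i=(a_i-f(y'))/d_i$, where $y'$ is the earliest point of $Y_{i-1}$ nearest to $y_i$. Otherwise set $h_i=(\mu/s)w_i$.
4. Answer with $\sum_{k\le i}\langle a_i,\hat h_k\rangle z_k$.

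Since $y_i\in U_{i-1}$, formula (4.7) gives (4.5). Since $f(y')$ is zero or an earlier $a_j$, we have $a_i\in K_i$.

The numbers $\delta_i$ do not decrease, and the numbers $\omega^{2^{s-i}}\delta_i$ do not increase. So $\delta:=\delta_s$ satisfies $\omega\delta\le1/4$, and

$$\|q_i\|\le\delta\ \text{ for dead }i,\qquad\|q_i\|\ge\omega\delta\ \text{ for live }i.\tag{4.9}$$

**The answers come from an operator.** Define the isometry $Z:K\to\mathbb R^n$ by $Z\hat h_k=z_k$. Extend it to an isometry $E:\mathbb R^{s+3}\to\mathbb R^n$ with $E(K^\perp)$ orthogonal to all the $Q_i$. Then $E^*Q_i=q_i$.

Obtain $\tilde f$ by inserting $0$ into $f$ on the ball $B(0,\delta)$ of $U$, using the constant $\nu$. By (4.6), (4.8) and (4.9), the operator

$$H=E\circ\tilde f\circ P_UE^*\in\mathcal M_n^0$$

gives exactly the answers above, and $\|H(X)\|\ge\theta/4$.

By (P2), the method has stopped after these answers. Its displacement $G=X-T'_H(X)$ therefore depends only on the run, and $\eta\le\|G\|\le2$. We may now choose $E(K^\perp)$ orthogonal to $G$ as well, so that $g:=E^*G\in K$. Since $H$ vanishes at $E(2\lambda v)\in B(0,\lambda)$, property (P1) and (2.1) yield

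$$\langle g,x-2\lambda v\rangle\ge\eta^2/2.\tag{4.10}$$

**The limit record.** The *record* of a run consists of $\delta$, the set of live indices, and the model vectors $q_i,a_i,h_i,g$. Records lie in a compact set independent of $n$, and the first two entries take finitely many values.

Pass to a subsequence of dimensions along which the laws of the records converge weakly. Fix a point in the support of the limit law, and call it the *limit record*. For each of its neighborhoods, the probability that the record lies there has a positive lower limit as $n\to\infty$.

From now on, model symbols without a reference to a run denote the limit record, with $K_i$, $Y_i$, $y_i$, $d_i$ and $f$ defined from it as above. By continuity, (4.5)–(4.10) still hold. So do $q_i\in K_{i-1}$, $a_i\in K_i$, $g\in K$, and $a_i=f(y_i)$ for live $i$.

Let $\mathcal I$ be the set of live indices with $d_i>0$. The points $q_i$, $i\in\mathcal I$, are distinct and nonzero. By (4.6) and (4.9), every live pair $(q_j,a_j)$ equals $(q_i,a_i)$ for some $i\in\mathcal I$. For $i\in\mathcal I$ we have $\langle a_i,w_i\rangle=\mu d_i/s>0$, so $a_i\notin K_{i-1}$. Consequently

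$$e_0=x,\qquad e_i=a_i\ \ (i\in\mathcal I),\qquad e_i=h_i\ \ (i\ge1,\ i\notin\mathcal I)\tag{4.11}$$

is a basis of $K$, with $K_i=\operatorname{span}\{e_0,\dots,e_i\}$ and $e_1,\dots,e_s\in U$.

### 4.3. Two runs on one operator

**Proposition 4.1.** *The limit record, with the basis (4.11), satisfies the hypothesis of Lemma 4.1.*

*Proof.* Let $\Lambda$ be symmetric positive definite and satisfy (4.2). For small $\ell>0$ put

$$S=(I-\ell^2\Lambda^2)^{1/2},\qquad\Sigma=I-2\ell^2\Lambda^2\succ0,\qquad j^\pm y=(Sy,\pm\ell\Lambda y).$$

The mappings $j^\pm:K\to K\oplus K$ are isometries whose ranges together span $K\oplus K$, and $(j^\mp)^*j^\pm=\Sigma$. We will find two runs placed asymptotically like $j^+$ and $j^-$, and one operator that produces both.

*(i) An operator for the limiting data.* The mapping

$$F_0(y,y')=\big(P_Kf(P_Uy),\,y'/3\big)$$

on $K\oplus K$ is $\frac13$-Lipschitz, and it is $\nu$-strongly monotone by (4.6). It sends $(q_i,0)$ to $(a_i,0)$ for $i\in\mathcal I$.

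Insert $0$ into $F_0$ on $B(0,2\delta)$. By (4.9) there is $\rho>0$ such that the balls $B((q_i,0),M\rho)$, $i\in\mathcal I$, are disjoint and miss $B(0,2M\delta)$.

By (4.2) there is a strongly monotone linear mapping $A_i$ on $K$ with $\|A_i\|<1/3$ and $A_i\Lambda q_i=\Lambda a_i$. One may take a positive multiple of a rotation through an acute angle. The affine mapping

$$L_i(y,y')=\big(Sa_i+\tfrac13(y-Sq_i),\,A_iy'\big)$$

is strongly monotone and $\frac13$-Lipschitz, and $L_i(j^\pm q_i)=j^\pm a_i$.

Fix $\ell$ so small that, for all $i\in\mathcal I$, we have $\|L_i(q_i,0)-(a_i,0)\|\le\rho/3$ and the points $j^\pm q_i$ lie in the interior of $B((q_i,0),\rho)$. Insert each $L_i$ on that ball.

We obtain a monotone $1$-Lipschitz mapping $\tilde F$. It vanishes on $B(0,2\delta)$ and equals $L_i$ near the two distinct points $j^\pm q_i$.

*(ii) Two correlated runs.* Identify the space $K$ of every record with $\mathbb R^{s+1}$ through its Gram–Schmidt basis. Then $Z$ and $\gamma=(\gamma_0,\dots,\gamma_s)$ are $n\times(s+1)$ matrices. Each $\gamma_i$ is independent of the subspace removed from it, whose dimension is at most $2s$. Hence $\|Z-\gamma\|\to0$ in probability.

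Take independent copies $\gamma',\gamma''_+,\gamma''_-$ of $\gamma$, and perform two runs with

$$\gamma^\pm=\gamma'\Sigma^{1/2}+\gamma''_\pm(I-\Sigma)^{1/2}.$$

Each $\gamma^\pm$ has the law of $\gamma$. Given $\gamma'$, they are independent and identically distributed. If one record lies in a given set with probability $p$, then by Jensen's inequality both lie in it with probability at least $p^2$.

Moreover, $\gamma^\mp-\gamma^\pm\Sigma$ is independent of $\gamma^\pm$. Its rows are independent and centered, with covariance $(I-\Sigma^2)/n$. So, for any uniformly bounded vector $V^\pm$ determined by the run $\pm$,

$$(Z^\mp)^*V^\pm-\Sigma(Z^\pm)^*V^\pm\to0\tag{4.12}$$

in probability. We apply this to the vectors $z_k,Q_i,X,G$ of each run and to its answers.

Along a further subsequence of dimensions we can therefore select outcomes for which both records converge to the limit record, and (4.12) holds as an ordinary limit for all these vectors. Eventually both runs have the same live indices as the limit record.

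Define the linear mapping $\Psi:K\oplus K\to\mathbb R^n$ by $\Psi j^\pm=Z^\pm$. By (4.12), $(Z^-)^*Z^+\to\Sigma$, so $\Psi^*\Psi\to I$. For large $n$,

$$\Phi:=\Psi(\Psi^*\Psi)^{-1/2}$$

is an isometry whose range contains the ranges of $Z^+$ and $Z^-$. Applying $(j^+)^*$ and $(j^-)^*$ to $\Psi^*V^\pm$ and using (4.12), we find that

$$(Z^\pm)^*V^\pm\to y\quad\Longrightarrow\quad\Phi^*V^\pm\to j^\pm y\tag{4.13}$$

for each of the listed vectors.

*(iii) Exact interpolation.* Let $H^\pm=Z\circ P_K\circ f\circ P_UZ^*$, where all the ingredients are those of the run $\pm$. This operator is monotone and $\frac13$-Lipschitz, and it reproduces the live answers of its run. It takes values in the range of $\Phi$ and depends only on the projection onto that range.

Put $F^\pm=\Phi^*\circ H^\pm\circ\Phi$. Applying (4.13) to the evaluation points and to the answers, and using the Lipschitz bound, we obtain

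$$F^\pm(j^\pm q_i)\to j^\pm a_i=L_i(j^\pm q_i),\qquad i\in\mathcal I.$$

Choose $\rho'>0$, independent of $n$, so small that insertions on the balls $B(j^\pm q_i,\rho')$ affect only disjoint regions in which $\tilde F$ equals the corresponding $L_i$. For large $n$, Lemma 2.1 lets us insert $F^\pm$ on $B(j^\pm q_i,\rho')$ for every $i\in\mathcal I$. Call the result $\tilde H$, and put

$$H=\Phi\circ\tilde H\circ\Phi^*\in\mathcal M_n^0.$$

Let $n$ be large. If $i$ is live, then by (4.13) the point $\Phi^*Q_i^\pm$ lies in a ball where $\tilde H=F^\pm$. Hence $H(Q_i^\pm)=H^\pm(Q_i^\pm)$. If $i$ is dead, then $\Phi^*Q_i^\pm\in B(0,2\delta)$, and $H(Q_i^\pm)=0$. So $H$ reproduces both runs exactly.

The method is deterministic, and thus $G^\pm=X^\pm-T'_H(X^\pm)$. By (P1) and (2.1),

$$2\langle G^+-G^-,X^+-X^-\rangle\ge\|\Phi^*(G^+-G^-)\|^2.$$

Both $X^+$ and $X^-$ lie in the range of $\Phi$. Passing to the limit with (4.13), and using $(j^+-j^-)y=(0,2\ell\Lambda y)$, gives (4.1). □

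*Proof of Theorem 4.1.* Apply Lemma 4.1 to the limit record, with $\Lambda=P_U|_K$. For $i\in\mathcal I$ we have $\Lambda q_i=y_i$ and $\Lambda e_i=f(y_i)$. Since $e_1,\dots,e_s\in U$, the component of $g$ along $v$ is $g_0v$. Hence (4.10) reads

$$\frac{\eta^2}2\le\langle P_Ug,u\rangle-\frac{2\lambda-1}4g_0.\tag{4.14}$$

In case (i), $\theta+3\mu\le1/(6\sqrt s)$. By (4.8) and Lemma 4.1(a) with $\beta=3\mu$, the right side of (4.14) is at most

$$\frac{4g_0+180\sqrt s\,\mu}{16}-\frac{g_0}4<12\sqrt s\,\mu\le\frac{\eta^2}2.$$

In case (ii), Lemma 4.1(b) bounds it by

$$\frac{2^s\sqrt{2g_0}}{16}-\frac{\lambda g_0}4\le\frac{4^s}{128\lambda}<\frac{\eta^2}2.$$

Both cases contradict (4.14). □

### 4.4. Consequences

**Corollary 4.1.** *Every dimension-free nonexpansive formulation on the Euclidean unit balls has cost*

$$\sigma(\rho)\ge(168\rho)^{-2},\qquad0<\rho\le1/168,$$

*and there is one with $\sigma(\rho)=\lceil32000\rho^{-2}\rceil$. There is no dimension-free nonexpansive formulation on the spaces $\mathbb R^n$, even if the bounds of Definition 2.2 are required only for $\|x\|\le1$.*

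*Proof.* For the lower bound, use Theorem 4.1(i) with $s=\lfloor(168\rho)^{-2}\rfloor$ and $\eta=\varphi(\rho)$. The upper bound is Theorem 3.1 with $D=2$. For the last claim, use Theorem 4.1(ii) with $s\ge\sigma(1/96)$ and $\eta=\varphi(1/96)$. □

**Corollary 4.2.** *Let $B(0,1)\subseteq C$, and let $\iota$ be a linear isometry from $\mathbb R^n$ into a Euclidean space $\mathcal X$. Suppose that, for each $F\in\mathcal M_n^0$, a deterministic method with Borel rules computes a nonexpansive mapping $\mathbf T_F:\mathcal X\to\mathcal X$ that fixes $\iota z$ for every zero $z\in C$ of $F$. Then the conclusions of Theorem 4.1 hold at the state $\iota x$, with displacement $\|\iota x-\mathbf T_F(\iota x)\|$.*

*Proof.* The method $T_F=\iota^*\circ\mathbf T_F\circ\iota$ satisfies Condition 4.1. For $\|x\|\le1$, inequality (2.1) with the fixed point $0$ gives

$$\|\iota x-\mathbf T_F(\iota x)\|^2\le2\langle x-T_F(x),x\rangle\le2\|x-T_F(x)\|.$$

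Apply Theorem 4.1 with $\eta^2/2$ in place of $\eta$. □

This covers schemes that store several past iterates, measured in any fixed norm $(\sum_{j,k}p_{jk}\langle x_j,x_k\rangle)^{1/2}$ with $(p_{jk})$ positive definite. One scales the norm so that $z\mapsto(z,\dots,z)$ is an isometry.

**Remark 4.1.** The threshold $n_0$ comes from compactness and is not explicit. Theorem 4.1 does not determine the cost in a fixed dimension, and it does not exclude cheap formulations whose displacement tends to zero as the dimension grows. It does not affect the convergence of Korpelevich's method, whose proof compares the iterates only with solutions.
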